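# Stochastic Saddle Avoidance Without Unit Excitation: An Exact Step-Size Threshold for $C^2$ Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Ma, Milzarek, and Zhang showed that random initialization can replace unit excitation in saddle avoidance for stochastic gradient descent (SGD). Their step-size condition implies square summability. We determine how far it can be relaxed. Let the step-sizes $\alpha_k$ be nonincreasing, vanishing, and nonsummable. We prove that randomly initialized SGD almost surely avoids the strict saddles of every finite sum with $C^2$, $\mathsf L$-smooth components, $\alpha_0\mathsf L<1$, if and only if $\liminf_k\alpha_k\log k=0$. For every such schedule that violates this condition, we construct ten $C^2$ losses on $\mathbb R^9$ whose average is a nondegenerate quadratic form with a saddle at the origin. For almost every sample path, this saddle attracts an open set of initial points. Higher smoothness does not improve the power of the logarithm. For piecewise constant step-sizes of order $(\log k)^{-\beta}$, $0\le\beta<1$, we construct two $C^\infty$ losses on $\mathbb R^4$ for which SGD converges to a linearly unstable strict saddle, with high probability, from an open set. In both examples the losses depend on the schedule.

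## 1 Introduction

There are two classical reasons why first-order methods avoid strict saddles. Deterministic methods avoid them because their basins have measure zero [2, 3]. Stochastic methods avoid them when the noise excites an unstable direction [4, 5, 6]. Excitation is unavailable under interpolation, where all sample gradients vanish at the saddle.

Qiu et al. [1] recently carried the measure-zero argument over to stochastic recursions. For i.i.d. sampling, they require
$$\sum_{k}\Big(\sum_{l>k}\alpha_l^2\Big)^{q/2}<\infty,\tag{1}$$
where $q>2$ is a moment exponent of the sample Hessians. For finite sums, this covers $\alpha_k\propto k^{-p}$ with $1/2<p\le1$. The available theory has two limitations.

**Limitation 1: Slowly decaying step-sizes.** Deterministic avoidance does not need square summability [3]. One might expect the same for SGD on a finite sum: the Hessian noise is bounded, and it averages out as $\alpha_k\to0$. The results of [1] do not decide whether any rate of decay is necessary.

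**Limitation 2: Linear stability analysis.** Known examples of SGD converging to a smooth strict saddle use a constant step-size for which the linearized iteration has a negative Lyapunov exponent [7, 8]. For a fixed problem, this effect disappears as the step-size tends to zero. Conversely, a positive exponent rules out convergence at the regular interpolating minima studied in [9]. Recent counterexamples with vanishing step-sizes [10, 11] concern nonsmooth objectives. These works leave open whether a smooth strict saddle can attract SGD while its linearization repels.

### 1.1 Results and contributions

- First, we identify the exact threshold for finite sums of $C^2$ losses with Lipschitz gradients. Among nonincreasing, vanishing, nonsummable schedules, avoidance holds for all such problems precisely when $\liminf\alpha_k\log k=0$. The main part is the counterexample. It covers $\alpha_k=c/\log(k+2)$ for every $c>0$, and its objective is a nondegenerate quadratic.

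- Second, we give a $C^\infty$ counterexample for piecewise constant step-sizes of order $(\log k)^{-\beta}$, for each $\beta\in[0,1)$. It meets every hypothesis of [1, Corollary 4.8] except (1). For $0<\beta<1$, random reshuffling avoids the saddle of the same instance with the same step-sizes.

| Step-sizes | Sample losses | Conclusion | Reference |
|---|---|---|---|
| condition (1) | locally Lipschitz Hessians | avoidance | [1] |
| constant, negative Lyapunov exponent | smooth | attraction | [7, 8] |
| $\liminf\alpha_k\log k=0$ | $C^2$ | avoidance | Theorem 2.3 |
| $\liminf\alpha_k\log k>0$ | $C^2$, quadratic average | counterexample | Theorem 2.4 |
| piecewise constant, of order $(\log k)^{-\beta}$, $0\le\beta<1$ | $C^\infty$ | counterexample | Theorem 2.6 |

*Table 1: SGD without excitation. Rows three and four are under Assumption 2.1.*

In both examples, a rare run of samples amplifies a small nonlinear term enough to move the expanding direction onto a contracting one. At logarithmic step-sizes, such runs recur before the accumulated expansion becomes significant.

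Lowering Lyapunov exponents by exchanging directions is an idea of Mañé and Bochi [12]. Bocker-Neto and Viana [13] use rare words for this purpose in diagonal cocycles. It is also known that linearization can mislead for $C^1$ diffeomorphisms [14] and for general random maps [15]. The difficulty here is that the exchange must be carried out by finitely many fixed gradient fields, with arbitrarily small steps and no access to future samples. The avoidance proof uses classical invariant cones, together with the concentration estimate behind the condition $\alpha_k=o(1/\log k)$ in the ODE method [5].

### 1.2 Notation and organization

We write $\|\cdot\|$ for Euclidean and operator norms, $B_r(z)$ for open balls, and $\mu$ for Lebesgue measure. Set $t_k:=\sum_{l<k}\alpha_l$. The *duration* of a set of indices is the sum of its step-sizes. The symbol $\chi$ denotes a fixed smooth cutoff that equals $1$ on $B_1(0)$ and $0$ outside $B_2(0)$.

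Section 2 states the results and proves avoidance. Sections 3 and 4 contain the two constructions, each with its own notation. Three technical lemmas are proved in Appendix A.

## 2 Framework and main results

### 2.1 Setting

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. We study
$$z^{k+1}=z^k-\alpha_k\nabla f_{\xi^k}(z^k),\tag{2}$$
where the samples $\xi^k$ are i.i.d., uniform, and independent of $z^0$. A *strict saddle* is a critical point of $f$ at which $\nabla^2f$ has a negative eigenvalue.

**Assumption 2.1.** The step-sizes are positive and nonincreasing, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**Definition 2.2.** The finite sum is *admissible* if every $f_i$ is $C^2$ with $\mathsf L$-Lipschitz gradient, where $\alpha_0\mathsf L<1$.

For an admissible sum, the update maps are bi-Lipschitz bijections. Moreover, [1, Assumption 2.2] and the moment conditions of [1, Proposition 2.11] hold.

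### 2.2 Main results

**Theorem 2.3 (Avoidance below the threshold).** *Suppose Assumption 2.1 holds and $\liminf\alpha_k\log k=0$. For every admissible finite sum, almost surely, the initial points whose trajectories converge to a strict saddle form a Lebesgue null set.*

**Theorem 2.4 (Attraction at and above the threshold).** *Suppose Assumption 2.1 holds and $\liminf\alpha_k\log k>0$. There are an admissible finite sum with $n=10$, $d=9$, and a point $\bar z$ such that:*

1. *$f$ is a nondegenerate quadratic form with exactly one negative eigenvalue;*
2. *every $f_i$ is $C^\infty$ away from the origin, and $\nabla f_i(0)=0$;*
3. *for almost every sample path, there is $r>0$ such that $z^k\to0$ for all $z^0\in B_r(\bar z)$.*

Thus Gaussian initialization leads to the saddle with positive probability. For initialization in a small ball around $\bar z$, that probability is arbitrarily close to one. By Fubini's theorem, the two results give the following characterization.

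**Corollary 2.5 (Exact threshold).** *Under Assumption 2.1, SGD almost surely avoids strict saddles, for all admissible finite sums and all initial distributions with a density, if and only if $\liminf\alpha_k\log k=0$.*

**Theorem 2.6 (Attraction with $C^\infty$ losses).** *Fix $\alpha>0$ and $\beta\in[0,1)$. Set $K_i:=2^{2^i}$, $\alpha_0=\alpha_1=\alpha$, and*
$$\alpha_k=a_i:=\alpha2^{-\beta i}\qquad\text{for }K_i\le k<K_{i+1},$$
*so that $\alpha_k\asymp(\log k)^{-\beta}$. There is an admissible sum of two $C^\infty$ functions on $\mathbb R^4$ with $\nabla f_1(0)=\nabla f_2(0)=0$ such that:*

1. *the origin is a strict saddle, and the linearization of (2) there has a positive Lyapunov exponent for each constant step-size in $(0,\alpha]$;*
2. *for every $\delta>0$, there is a nonempty open set of initial points, from each of which $\mathbb P(z^k\to0)\ge1-\delta$.*

The recursion is unchanged if we multiply the step-sizes by a constant and divide the losses by it. In both constructions, we therefore assume $\alpha_0\le1/100$ and build losses with $\mathsf L=13$.

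### 2.3 Proof of Theorem 2.3

Fix a strict saddle $z^*$ and set $J_l:=\nabla^2f_{\xi^l}(z^*)-\nabla^2f(z^*)$. Given $k$, cut the indices $l\ge k$ into consecutive *stretches*, each as short as possible with duration at least $1$. Call a stretch *$\eta$-calm* if all partial sums of $\alpha_lJ_l$ from its first index have norm at most $\eta$.

**Lemma 2.7 (Trapped sets are thin).** *There are constants $\eta,\delta,c,C>0$ with the following property. If $\alpha_k\le\eta$ and the first $M$ stretches are $\eta$-calm, then the points $z^k$ whose orbits remain in $B_\delta(z^*)$ from index $k$ on form a set of measure at most $Ce^{-cM}$.*

The proof is in Appendix A.1. Let $\mathcal A_K$ be the set of initial points whose orbits remain in $B_\delta(z^*)$ from index $K$ on. Take a large $k\ge K$ and $M=k^2$.

Each stretch has $\sum\alpha_l^2\le2\alpha_k$. By Hoeffding's maximal inequality, the first $M$ stretches are all calm, except with probability at most $2d^2k^2e^{-c'/\alpha_k}$ for some $c'>0$. The inverse of $z^0\mapsto z^k$ is $(1-\alpha_0\mathsf L)^{-k}$-Lipschitz. Outside the exceptional event, we therefore have
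$$\mu(\mathcal A_K)\le C(1-\alpha_0\mathsf L)^{-dk}e^{-ck^2}.$$
Along a subsequence with $\alpha_k\log k\to0$, both this bound and the exceptional probability tend to zero. Hence $\mu(\mathcal A_K)=0$ almost surely.

Countably many of the balls $B_\delta(z^*)$ cover all strict saddles. Taking the union over these balls and over $K$ completes the proof. ∎

**Remark 2.8 (Random reshuffling).** Under random reshuffling with step-sizes that are constant within epochs, $\sum\alpha_lJ_l$ vanishes over every epoch. All late stretches are then calm, so the proof gives avoidance under Assumption 2.1 alone. This applies to the instance and schedule of Theorem 2.6 when $0<\beta<1$.

## 3 Proof of Theorem 2.4

We start with a linear iteration for $w\in\mathbb R^3$ that has one unstable direction, and stabilize it by perturbations that tend to zero. The proof has four steps.

*Step 1 (Steering).* An arbitrarily small control can move a given vector exactly onto a stable axis, with a probability that is not too small.

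*Step 2 (Auxiliary variables).* A clock $\tau$, a register $Y\in\mathbb R^{2\times2}$, and a memory $m$ encode the iteration number, the direction to be steered, and the recent samples.

*Step 3 (Contraction).* Steering the most expanded direction once per block of iterations makes the whole matrix product contract.

*Step 4 (Realization).* The control is a function of $(\tau,m,Y)$ and the current sample, so it can be built into fixed $C^2$ losses.

### 3.1 The linear model and steering

Write the ten samples as $\xi=(\iota,\sigma)\in\{0,\dots,4\}\times\{\pm1\}$. Let $w=(u,s,v)$, and call $p=(u,s)$ its *planar part*. For a parameter $\gamma\in(0,1/100]$, set
$$H:=\gamma\,\mathrm{diag}(-1,7,3),\qquad X:=e_ue_s^\top+e_se_u^\top,\qquad Z:=e_ue_u^\top-e_se_s^\top,$$
$$A_0:=-12I,\qquad A_{1,2}:=3I+\tfrac54H\pm X,\qquad A_{3,4}:=3I+\tfrac54H\pm Z.$$
These five matrices have average $H$ and norm at most $12$. They preserve the $(u,s)$-plane and the axis $\mathbb Re_v$.

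A *control of size $\varepsilon$* is a sequence of symmetric matrices $B_k$ with $\|B_k\|\le\varepsilon$, where $B_k$ is a function of the earlier samples and of $\iota_k$. It generates the iteration
$$w^{k+1}=(I-\alpha_kA_{\iota_k}-\alpha_k\sigma_kB_k)w^k.\tag{3}$$

**Lemma 3.1 (Exact steering).** *There is an absolute constant $C_0$ with the following property. For each $\gamma$ as above and each $\varepsilon\in(0,1)$, there are $T_\varepsilon,\bar\alpha_\varepsilon>0$ such that, for any step-sizes in $[\underline\alpha,\bar\alpha_\varepsilon]$ and any $w^0\ne0$, some control of size $\varepsilon$ brings (3) onto $\mathbb Re_v$ within $T_\varepsilon/\underline\alpha$ steps with probability at least*
$$\tfrac1{16}\exp(-C_0\gamma/\underline\alpha).$$

The proof is in Appendix A.2. The probability bound does not depend on $\varepsilon$, which is what allows us to reach the critical schedule $c/\log k$.

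### 3.2 Blocks and auxiliary variables

Let $k_j$ and $k_j'$ be the first indices with $t_k\ge j^2$ and $t_k\ge j^2+j$, respectively. *Block $j$* is $[k_j,k_{j+1})$. Its *window* consists of the $\lceil\sqrt j\rceil$ indices starting at $k_j'$. We use only blocks $j\ge j_0$, where $j_0$ is a large deterministic constant.

By assumption, $\alpha_k\ge c_0/\log k$ for some $c_0>0$ and all $k\ge2$. Since $t_k\ge k\alpha_k$, the indices in block $j$ satisfy
$$k\le j^3\qquad\text{and}\qquad\alpha_k\ge c_0/(3\log j).\tag{4}$$
Fix $\gamma$ so that $3C_0\gamma/c_0\le1/4$. Choose $\varepsilon_j\to0$ so slowly that $T_{\varepsilon_j}\le\log j$ and $\alpha_{k_j}\le\bar\alpha_{\varepsilon_j}$ for all large $j$.

Window $j$ has room for at least $j^{2/5}$ successive applications of Lemma 3.1. Each succeeds with conditional probability at least $j^{-1/4}/16$. After a success, we switch the control off. Any vector known at the start of the window can thus be steered onto $\mathbb Re_v$, with failure probability at most
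$$\exp(-j^{3/20}/16).\tag{5}$$

**The clock.** Put $\lambda:=\gamma/2$ and $\bar\tau_k:=\prod_{l<k}(1-\lambda\alpha_l)$. Introduce the scales
$$R_k:=\frac{\lambda\alpha_k\bar\tau_k}8,\qquad h_j:=\bar\tau_{k_j}e^{-j^{5/4}},\qquad\Delta_j:=h_je^{-j^{5/4}},\qquad r_j:=\bar\tau_{k_j}e^{-j^{3/2}}.$$
For $k$ in block $j$, they satisfy
$$R_k\ge\bar\tau_{k_j}e^{-j},\qquad h_{j-1}/h_j=e^{\gamma j+o(j)},\qquad r_j=e^{-\gamma j^2/2+o(j^2)}.\tag{6}$$

**The register and the memory.** Let $\hat A_0:=I_2$, and let $\hat A_\iota$ be the planar block of $A_\iota$ for $\iota\ne0$. Then $I\preceq\hat A_\iota\preceq5I$. Starting from zero, define
$$\bar Y_{k+1}=(I-\alpha_k\hat A_{\iota_k})\bar Y_k+\sigma_kh^Y_kI,\qquad\bar m_{k+1}=(1-\alpha_k)\bar m_k+\sigma_k(2\iota_k+1)h^m_k.$$
Here $h_k^Y:=h_j$ for $k=k_j$, and $h_k^m:=h_j50^{-(k-k_j')}$ for $k$ in window $j$. Both coefficients vanish at all other indices.

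Each recursion contracts by a factor of at most $e^{-\alpha_k}$ per step. Its inputs in consecutive blocks are separated by duration $2j+o(j)$. Induction and (6) give
$$\|\bar Y_k\|\le2h_j,\quad|\bar m_k|\le10h_j\quad\text{in block }j,\qquad\|\bar Y_{k_j}\|,\ |\bar m_{k_j'}|\le h_je^{-j}.\tag{7}$$

**The control.** Partition $\mathbb R^{2\times2}$ into cells by using the grid $\Delta_j(\mathbb Z+o_j)$ in each entry. Call block $j$ *regular* if every entry of $\bar Y_{k_j'}$ is at distance at least $\Delta_j/j^2$ from the grid. By averaging over $o_j\in[0,1]$, we can fix a deterministic shift for which the block is irregular with probability at most $8/j^2$.

Let $\tilde Y$ be the center of the cell containing $\bar Y_{k_j'}$. Let $e$ be a top left singular unit vector of $\tilde Y$, chosen once for each cell and regarded as a planar vector in $\mathbb R^3$. In window $j$, let $B_k$ be the control from (5) that steers $e$ onto $\mathbb Re_v$. Outside the windows, set $B_k:=0$.

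In a window, $B_k$ depends only on the cell, the samples since $k_j'$, and $\iota_k$. By Borel–Cantelli, almost surely, all late blocks are regular and their steering succeeds.

### 3.3 Contraction of the controlled product

**Lemma 3.2.** *Almost surely, the product of the matrices in (3) over block $j$ has norm at most $e^{-2\gamma j+o(j)}$.*

*Proof.* The first step of the block contributes a bounded factor. Write the remaining product as $P_3P_2P_1$, where $P_2$ is the product over the window. Then $\|P_2\|\le e^{O(\sqrt j)}$. The products $P_1$ and $P_3$ are uncontrolled and have duration $j+o(j)$.

For one uncontrolled step,
$$\mathbb E\|(I-\alpha A_\iota)w\|^2\le(1+2\gamma\alpha+144\alpha^2)\|w\|^2.$$
The multiplier on $e_v$ is positive with mean $1-3\gamma\alpha$. The planar determinant is positive with mean $1-6\gamma\alpha+O(\alpha^2)$.

Let $\Pi$ be the planar block of $P_1$. Independence, Markov's inequality with a factor $j^2$, and Borel–Cantelli show that, almost surely,
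$$\|P_1\|,\ \|P_3\|\le e^{\gamma j+o(j)},\qquad\|P_1e_v\|,\ \|P_3e_v\|,\ \sqrt{\det\Pi}\le e^{-3\gamma j+o(j)}.\tag{8}$$

The register reproduces $\Pi$ up to a scalar and a well-conditioned factor:
$$\bar Y_{k_j'}=c\,\Pi\,\bar Y_{k_j+1},\qquad c:=\prod_{k_j<k<k_j',\ \iota_k=0}\frac{1-\alpha_k}{1+12\alpha_k}\ge e^{-14j}.$$
Indeed, by (7), both singular values of $\bar Y_{k_j+1}$ lie in $[h_j/2,2h_j]$.

Let $e_\perp$ be a planar unit vector orthogonal to $e$. Since $\|\bar Y_{k_j'}-\tilde Y\|\le\Delta_j$, the norm $\|e_\perp^\top\bar Y_{k_j'}\|$ exceeds the smallest singular value of $\bar Y_{k_j'}$ by at most $2\Delta_j$. That singular value is at most $2ch_j\sqrt{\det\Pi}$. Therefore
$$\|e_\perp^\top\Pi\|\le4\sqrt{\det\Pi}+\frac{4\Delta_j}{ch_j}\le e^{-3\gamma j+o(j)}.$$
Together with (8), this gives $P_1=ee^\top P_1+E$ with $\|E\|\le e^{-3\gamma j+o(j)}$. For large $j$, we have $P_2e\in\mathbb Re_v$, and hence
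$$\|P_3P_2P_1\|\le\|P_2\|\big(\|P_3e_v\|\,\|P_1\|+\|P_3\|\,\|E\|\big)\le e^{-2\gamma j+o(j)}.\qquad∎$$

### 3.4 The sample losses

We first check that the auxiliary variables determine the control, even after a small error.

**Lemma 3.3 (Separation).** *Fix $k$ in window $j$. Consider two histories $(\xi^0,\dots,\xi^{k-1})$ for which block $j$ is regular. If their states $(\bar m_k,\bar Y_k)\in\mathbb R^5$ are within distance $4r_j$, then they give the same $B_k$ for each value of $\iota_k$.*

*Proof.* The ten digits $\sigma(2\iota+1)$ are distinct odd integers in $[-9,9]$. Suppose the histories differ somewhere in the window. Comparing the first differing digit with all later ones, and using (7), we see that the values of $\bar m_k$ differ by at least
$$h_j100^{-\sqrt j}\Big(2-18\sum_{l\ge1}25^{-l}\Big)-2h_je^{-j}>4r_j.$$
This is impossible, so the samples since $k_j'$ agree.

Running the recursion for $\bar Y$ backward, the two values of $\bar Y_{k_j'}$ differ by at most $2^{\sqrt j}\,4r_j<\Delta_j/j^2$. By regularity, they lie in the same cell. ∎

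Fix $\iota$ and an index $k$ in window $j$. Around the state $(\bar m_k,\bar Y_k)$ of each regular history, assign the corresponding value of $B_k$ to the ball of radius $2r_j$. Assign zero elsewhere. These assignments are consistent by Lemma 3.3.

Mollifying at radius $r_j$ yields a smooth, symmetric matrix-valued function $\mathcal B_{k,\iota}(m,Y)$. It equals $B_k$ within distance $r_j$ of each such state, and
$$\|\mathrm D^q\mathcal B_{k,\iota}\|\le C\varepsilon_jr_j^{-q},\qquad q=0,1,2.\tag{9}$$
For $k$ outside the windows, set $\mathcal B_{k,\iota}:=0$.

For $z=(\tau,m,Y,w)\in\mathbb R^9$ and $k$ in block $j$, define
$$\varphi_{k,\iota}(z):=\chi\Big(\frac{z-\bar\tau_ke_\tau}{R_k}\Big)\Big[\frac{\alpha_k(1-\lambda\alpha_k)}2(\tau-\bar\tau_k)^2-\frac{h_k^Y\operatorname{tr}Y+(2\iota+1)h_k^mm}{\alpha_k}+\frac12\chi\Big(\frac w{r_j}\Big)w^\top\mathcal B_{k,\iota}(m,Y)w\Big].$$
The three terms synchronize the clock, supply the inputs to $Y$ and $m$, and apply the control. The sample losses are
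$$f_{\iota,\sigma}(z):=\frac12\Big(\lambda\tau^2+m^2+\operatorname{tr}(Y^\top\hat A_\iota Y)+w^\top A_\iota w\Big)+\sigma\sum_{k\ge k_{j_0}}\varphi_{k,\iota}(z).$$

We have $\bar\tau_k-\bar\tau_{k+1}=8R_k$ and $R_{k+1}\le R_k$. The supports of the $\varphi_{k,\iota}$ are therefore disjoint for different $k$, and they accumulate only at the origin. By (4), (6), and (9),
$$\|\varphi_{k,\iota}\|_{C^2}\le C\Big(\alpha_k+\frac{h_j}{\alpha_kR_k}+\varepsilon_j\Big)\to0.$$
Hence the series converges in $C^2$, is smooth away from the origin, and has zero gradient at the origin. For large $j_0$, all sample Hessians have norm at most $13$.

The series cancels when we average over $\sigma$. Thus $f$ is quadratic. Its Hessian is positive definite in $(\tau,m,Y)$ and equals $H$ in $w$. This proves assertions 1 and 2.

### 3.5 Completion of the proof

Let $\bar z^k:=(\bar\tau_k,\bar m_k,\bar Y_k,0)$ and $\bar z:=\bar z^0=e_\tau$. By (6) and (7), both cutoffs in $\varphi_{k,\iota}$ equal $1$ on $B_{r_j}(\bar z^k)$. Differentiating the losses shows that $\bar z^k$ is a trajectory of (2) for every sample path. It converges to $0$.

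If block $j$ is regular, the $k$-th update map is affine on $B_{r_j}(\bar z^k)$. Its linear part $M_k$ acts on $\tau,m,Y,w$ by
$$(1-\lambda\alpha_k)(1-\sigma_k\alpha_k^2),\qquad1-\alpha_k,\qquad I-\alpha_k\hat A_{\iota_k},\qquad I-\alpha_kA_{\iota_k}-\alpha_k\sigma_kB_k,$$
respectively. Choose a random index $K$ after which all blocks are regular. We claim that, almost surely,
$$\|M_{k-1}\cdots M_K\|=o(r_j)\qquad\text{for }k\text{ in block }j,\quad j\to\infty.\tag{10}$$

The products for $m$ and $Y$ are $O(e^{-j^2})$. By Lemma 3.2, the product for $w$ is at most $e^{-\gamma j^2+o(j^2)}$, since an incomplete block contributes only $e^{O(j)}$. By (6), these products are all $o(r_j)$.

For the clock, we use
$$\mathbb E(1-\sigma\alpha^2)^{1/2}\le1-\alpha^4/8\qquad\text{and}\qquad\sum_{l<k}\alpha_l^4\ge t_k\alpha_k^3\ge\frac{c_0^3j^2}{27\log^3j}.$$
Markov's inequality and Borel–Cantelli give $\prod_{l<k}(1-\sigma_l\alpha_l^2)\le e^{-j^{7/4}}$ for all large $k$. The clock product is thus $O(\bar\tau_ke^{-j^{7/4}})=o(r_j)$, which proves (10).

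By (10) and induction, every $z^K$ close enough to $\bar z^K$ generates an orbit that stays in the balls $B_{r_j}(\bar z^k)$. Such an orbit converges to $0$. Continuity of $z^0\mapsto z^K$ gives assertion 3. ∎

## 4 Proof of Theorem 2.6

The rapidly shrinking cutoffs of Section 3 give only $C^2$ regularity. We now use a scalar Markov chain that reproduces the logarithmic slope of a line in the $(u,v)$-plane. We tune the chain so that this line divides its time equally between the unstable and stable axes. Both Lyapunov exponents then approach the average of the two original exponents, which is negative.

### 4.1 A single stage

Let $A_1:=\mathrm{diag}(1,0)$ and $A_2:=\mathrm{diag}(-2,5)$. For a large stage index $i$, write
$$a:=a_i,\qquad D:=2^{\sqrt i},\qquad N:=\sqrt{K_i}.$$
Asymptotic notation in this subsection refers to $i\to\infty$. Define $p_\xi,q_\xi$ by $I-aA_\xi=\mathrm{diag}(p_\xi,q_\xi)$, and put $\kappa_\xi:=\log(q_\xi/p_\xi)$. Then $\kappa_1\in[a,2a]$ and $\kappa_2\in[-8a,-6a]$.

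Fix $g_1\in C_c^\infty(\mathbb R)$ with $|g_1|\le1$ and
$$g_1=1\text{ on }[-3,3],\qquad g_1\ge0\text{ on }[3,4],\qquad g_1(4)=0,\qquad g_1=-1\text{ on }[\tfrac92,5].$$
Fix also a smooth $\psi:\mathbb R\to[0,1]$ supported in $(1,2)$ with $\psi(3/2)=1$. For $\theta\in[0,1]$, set
$$g_2(x):=g_1(2-x)-\theta\psi(x),\qquad T_\xi(x):=x+\kappa_\xi g_\xi(x)/D.$$
For large $i$, both maps $T_\xi$ are increasing and map $\mathcal J:=[-3,5]$ into itself.

With $R:=e^{Dx}$ and $R':=e^{DT_\xi(x)}$, define
$$b_\xi(x):=\frac{p_\xi R'-q_\xi R}{1-RR'}\quad\text{for }|x|\ge\tfrac12,\qquad M_\xi(x):=\begin{pmatrix}p_\xi&b_\xi(x)\\b_\xi(x)&q_\xi\end{pmatrix}.$$
The numerator vanishes on $[-1,1]$, because $g_\xi=1$ there. Setting $b_\xi:=0$ on $[-1,1]$ therefore gives a smooth function on $\mathbb R$. Direct calculation yields
$$M_\xi(x)\binom1R=(p_\xi+b_\xi(x)R)\binom1{R'},\qquad|b_\xi^{(r)}(x)|\le C_rD^re^{-D|x|}\quad\text{for }|x|\ge1.\tag{11}$$

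**Lemma 4.1 (Contraction within a stage).** *There is $\theta=\theta_i\in[0,1]$ with the following property. If $x_{l+1}=T_{\xi^l}(x_l)$ and $P:=M_{\xi^{N-1}}(x_{N-1})\cdots M_{\xi^0}(x_0)$, then*
$$\sup_{x_0\in\mathcal J}\mathbb E\log\|P\|\le-(1-o(1))\,aN.$$

The proof is in Appendix A.3. We use this value of $\theta$ in each stage.

### 4.2 The sample losses

For $y\in\mathbb R$ and $w=(u,v)$, use the data of stage $i$ to define
$$F_{i,\xi}(y,w):=-\frac{\kappa_\xi}{iaD}\int_0^yg_\xi(iy')\,dy'-\frac1ab_\xi(iy)\,uv\,\chi(w).$$
By (11) and $a\ge\alpha2^{-i}$, we have, for every $r\ge0$,
$$\|F_{i,\xi}\|_{C^r}\le C_r\,i^r2^{-\sqrt i}.\tag{12}$$

A clock $\tau$ selects the stage. Let $I_i:=[\frac1{i+1},\frac1i]$, and call its middle third the *plateau*. Choose rescaled copies $\chi_i,\psi_i$ of two fixed smooth bumps with values in $[0,1]$. The function $\chi_i$ is supported inside $I_i$ and equals $1$ on the plateau. The function $\psi_i$ is supported inside the plateau and equals $1$ on a subinterval. Their $r$-th derivatives are $O(i^{2r})$.

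Fix a large $i_0$. Set $V(\tau):=0$ for $\tau\le0$, and
$$V(\tau):=e^{-\tau^{-1/4}}\Big(1-\sum_{i\ge i_0}(1-\delta_i)\psi_i(\tau)\Big)\qquad\text{for }\tau>0.$$
Here $\delta_i\in(0,1]$ is chosen so that
$$\int_{I_i}\frac{d\tau}{V(\tau)}=t_{K_{i+1}}-t_{K_i}.\tag{13}$$
This is possible because the integral is at most $e^{(i+1)^{1/4}}$ for $\delta_i=1$ and tends to infinity as $\delta_i\to0$. The two losses are
$$f_\xi(\tau,y,w):=\int_0^\tau V(s)\,ds+\frac12w^\top A_\xi w+\sum_{i\ge i_0}\chi_i(\tau)F_{i,\xi}(y,w).$$

By (12), all derivatives of the series tend to zero uniformly as $\tau\downarrow0$. The same holds for $V$. Hence $f_\xi$ is $C^\infty$, with bounded derivatives of each order at least two. For large $i_0$, we have $|V'|\le6$ and $\|\nabla^2f_\xi\|\le13$.

Both gradients vanish at the origin, and $\nabla^2f(0)=\mathrm{diag}(0,0,-\frac12,\frac52)$. For a step-size $a\in(0,\alpha]$, the linearized $u$-coordinate has Lyapunov exponent $\frac12\log((1-a)(1+2a))>0$. This proves assertion 1.

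### 4.3 The slow variables

Let $1<\tau^0<2$ and $|y^0|<1/i_0$. The estimates in this subsection are uniform over these values, over $w^0\in\mathbb R^2$, and over all sample paths.

**The clock.** On each plateau, $\partial_\tau f_\xi=V$. On the rest of $I_i$, we have $V\ge e^{-(i+1)^{1/4}}$, whereas $\chi_i'F_{i,\xi}=O(i^22^{-\sqrt i})$. Thus $\partial_\tau f_\xi/V$ lies in $[\frac12,\frac32]$ for $\tau>0$ and tends to $1$ as $\tau\downarrow0$. Since $V(\tau)\le6\tau$, the sequence $\tau^k$ is positive and decreasing.

Define $\Theta(\tau):=t_{K_{i_0}}+\int_\tau^{1/i_0}ds/V(s)$, so that $\Theta(1/i)=t_{K_i}$ by (13). Because $|V'|\le6$, step $k$ increases $\Theta$ by an amount in $[\alpha_k/3,2\alpha_k]$. Consequently $\tau^k\to0$. Since $V'(\tau)\to0$ as $\tau\downarrow0$, the increments are in fact $(1+o(1))\alpha_k$. Hence $\Theta(\tau^k)=(1+o(1))t_k$.

The part of $I_i$ outside the plateau contributes only $o(t_{K_i})$ to (13). There are therefore deterministic positive numbers $\eta_i\to0$ such that, for large $i$,
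$$(1+\eta_i)t_{K_i}\le t_k\le(1-\eta_i)t_{K_{i+1}}\quad\Longrightarrow\quad\tau^k\text{ lies on plateau }i\text{ and }\alpha_k=a_i.\tag{14}$$

**The variable $y$.** While $\tau\in I_i$, set $x:=iy$. For fixed $\tau$, $w$, and sample, the update of $x$ is an increasing map. On $[-3,-\frac52]\cup[\frac92,5]$, it moves $x$ inward by at least $\alpha_k\chi_i(\tau)/(2D)$, because the term involving $b_\xi$ is negligible by (11).

Both $\mathcal J$ and $\mathcal J':=[-\frac52,\frac92]$ are therefore invariant. The clock stays on the plateau for a duration much longer than $D$, so a point of $\mathcal J$ enters $\mathcal J'$ before the clock leaves $I_i$. Finally, $\frac{i+1}i\mathcal J'\subset\mathcal J$ for $i\ge9$. By induction, $iy^k\in\mathcal J$ whenever $\tau^k\in I_i$ with $i\ge i_0$. In particular, $y^k\to0$.

### 4.4 Completion of the proof

For every sufficiently large $i$, divide the index range in (14) into *windows* of $N=\sqrt{K_i}$ steps, discarding the remainder. The numbers $t_{K_i}$ grow faster than geometrically, and $N=t_{K_i}^{1/2+o(1)}$. Thus the indices below $k$ that lie in no completed window have total duration $o(t_k)$.

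For a window starting at $k$, let $P$ be the product from Lemma 4.1, formed with $x_0=iy^k$ and the samples of that window. The orbit of $(\tau^k,y^k,0)$ has the same clock as the true orbit throughout the window. Along this orbit, $iy$ evolves by $T_\xi$, and the Jacobian in $w$ is $M_\xi(iy)$. The $N$-step map has second derivative at most $C^N$, so Taylor's theorem gives
$$\|w^{k+N}\|\le\|P\|\,\|w^k\|+C^N\|w^k\|^2.$$
Since $\|P\|\ge2^{-N}$ and $N=o(t_k)$, we may drop finitely many windows and obtain
$$\|w^k\|\le e^{-t_k/2}\quad\Longrightarrow\quad\|w^{k+N}\|\le2\|P\|\,\|w^k\|.\tag{15}$$
Every single step also satisfies $\|w^{l+1}\|\le e^{13\alpha_l}\|w^l\|$, because $\nabla_wf_\xi(\tau,y,0)=0$.

Let $\Gamma_k$ be the sum of $\log(2\|P\|)$ over the windows completed by index $k$, plus $13$ times the duration of all other indices below $k$. By Lemma 4.1, each late window contributes a conditional mean of at most $-0.9aN$. Its contribution is bounded in absolute value by $CaN$, and $aN\le t_k^{2/3}$. Azuma's inequality gives
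$$\mathbb P(\Gamma_k>-t_k/2)\le\exp(-ct_k^{1/3})$$
for large $k$, uniformly in the initial point. These probabilities are summable. Given $\delta>0$, there is thus a constant $C_\delta$ such that, with probability at least $1-\delta$,
$$\Gamma_k\le C_\delta-t_k/2\qquad\text{for all }k.$$

If $\|w^0\|<e^{-C_\delta}$, induction using (15) gives $\|w^k\|\le\|w^0\|e^{\Gamma_k}\le e^{-t_k/2}$ on this event. Hence $z^k\to0$. Assertion 2 holds on the open set
$$\{1<\tau<2,\ |y|<1/i_0,\ \|w\|<e^{-C_\delta}\}.\qquad∎$$

## 5 Conclusion

For admissible finite sums and schedules satisfying Assumption 2.1, condition (1) can be weakened to $\liminf\alpha_k\log k=0$, and no further. Beyond this threshold, even a nondegenerate quadratic objective does not guarantee avoidance.

For $C^\infty$ losses, our results determine the critical power of $\log k$, but they do not settle the schedule $c/\log k$ itself. The smooth example also uses a degenerate saddle and a piecewise constant schedule. We do not know whether these two features are necessary, or whether analytic losses admit a counterexample with vanishing step-sizes.

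## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2.7

We first record an averaging estimate. Consider bounded matrices $H,J_l,E_l$ on an index interval of duration $s\le T$. Suppose that $\alpha_l$, $\|E_l\|$, and the norms of all initial partial sums of $\alpha_lJ_l$ are at most $\eta\le1$. Then
$$\Big\|\prod_l\big(I-\alpha_l(H+J_l+E_l)\big)-e^{-sH}\Big\|\le C_T\eta.\tag{16}$$
Indeed, the partial products $\Phi_l$ are bounded and have bounded total variation. Summation by parts gives $\sum\alpha_lJ_l\Phi_l=O(\eta)$, so $\Phi_r=I-\sum_{l<r}\alpha_lH\Phi_l+O(\eta)$. The matrix exponential satisfies the same relation, and the discrete Gronwall inequality proves (16).

Now let $H=\nabla^2f(z^*)$ have least eigenvalue $-\gamma<0$. Let $\Pi$ be the orthogonal projector onto the corresponding eigenspace, and define
$$\mathcal K:=\{w:\|(I-\Pi)w\|\le\|\Pi w\|\}.$$
There is $\gamma'<\gamma$ such that, for $w\in\mathcal K$ and $s\in[1,2]$,
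$$\|\Pi e^{-sH}w\|=e^{\gamma s}\|\Pi w\|,\qquad\|(I-\Pi)e^{-sH}w\|\le e^{\gamma's}\|\Pi w\|.$$
For small $\eta$, every matrix within $C_2\eta$ of $e^{-sH}$ therefore preserves $\mathcal K$ and multiplies $\|\Pi w\|$ by at least $e^{\gamma/2}$ on it. Choose $\delta$ so that, on $B_\delta(z^*)$, each sample Hessian is within $\eta$ of its value at $z^*$.

The difference of two trapped orbits evolves by matrices of the form in (16). If this difference lies in $\mathcal K$ at index $k$, its $\Pi$-component at that index has norm at most $2\delta e^{-\gamma M/2}$. Thus the trapped set meets each line parallel to a fixed eigenvector for $-\gamma$ in a set of diameter at most $2\delta e^{-\gamma M/2}$. Fubini's theorem completes the proof. ∎

### A.2 Proof of Lemma 3.1

We construct a control and a tilted product law $\mathbb Q$ for the samples, under which steering succeeds with probability at least $1/4$. Under $\mathbb Q$, all $\iota_k$ and $\sigma_k$ are independent, and they are uniform unless stated otherwise. Let $\rho_*:=\gamma\varepsilon/240$. The first three phases are designed for the differential equation driven by the $\mathbb Q$-mean of $A_\iota+\sigma B$.

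**Phase 1: Turning the planar part.** Set $B=0$. Give $\iota=1,2$ the probabilities $(1\pm\theta_1)/5$, and give $\iota=3,4$ the probabilities $(1\pm\theta_2)/5$. The mean matrix becomes $H+\frac25(\theta_1X+\theta_2Z)$.

The planar block of $H$ is $\gamma(3I-4Z)$. For any traceless symmetric $2\times2$ matrix $S$ with $\|S\|\le1$, we can therefore make the planar mean equal to $\gamma(3I-S)$, using $|\theta_1|,|\theta_2|\le13\gamma$. Over duration $1/\gamma$, the mean flow multiplies $p$ by $e^{-3}e^S$.

By placing the eigenvectors of $S$ at angle $\pi/4$ to $p$, we can turn $p$ in either direction through any angle up to $\pi/4-\arctan(e^{-2})>\pi/6$. Three such periods bring the mean trajectory to the plane $\{u=0\}$.

**Phase 2: Creating a $v$-component.** For duration $1$, take $\mathbb E_{\mathbb Q}\sigma=\gamma$ and $B=\pm\varepsilon(e_se_v^\top+e_ve_s^\top)$. The mean flow preserves $\{u=0\}$. After changing signs of coordinates in this flow and choosing the sign of $B$, we have $s,v\ge0$ and
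$$\dot s=-7\gamma s+\gamma\varepsilon v,\qquad\dot v=-3\gamma v+\gamma\varepsilon s.$$
Thus $v(1)\ge e^{-7\gamma}(v(0)+\gamma\varepsilon s(0))$. At the end of this phase, $|s|/|v|\le C/(\gamma\varepsilon)$.

**Phase 3: Waiting.** Use neither a tilt nor a control. The ratio $|s|/|v|$ decays like $e^{-4\gamma t}$ along the mean flow. After a duration depending only on $\gamma$ and $\varepsilon$, it is at most $\rho_*/20$.

Apply (16) and Hoeffding's maximal inequality to each of these five periods. If $\bar\alpha_\varepsilon\le1/100$ is small enough, the actual iteration ends Phase 3 with
$$\rho:=\|p\|/|v|\le\rho_*/10$$
with $\mathbb Q$-probability at least $9/10$, uniformly in $w^0\ne0$.

**Phase 4: Exact cancellation.** Take $\mathbb E_{\mathbb Q}\sigma=\gamma$ for duration $2$. At a step of size $\alpha$, let $\tilde p$ be the planar part of $(I-\alpha A_\iota)w$. Use $B=be_v^\top+e_vb^\top$, where the planar vector $b$ is defined by
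$$\alpha v\,b=\tilde p\,\min\{1,\alpha\varepsilon|v|/\|\tilde p\|\},$$
and $b=0$ if $\tilde p=0$. Then $\|B\|\le\varepsilon$. As long as $\rho\le1$, the next iterate satisfies
$$\|p^+\|=\|\tilde p\|-\sigma\min\{\|\tilde p\|,\alpha\varepsilon|v|\},\qquad|v^+|\ge(1-13\alpha)|v|.$$
Also $\|\tilde p-p\|\le12\alpha\|p\|$. For $\alpha\varepsilon/2<\rho<\rho_*$, it follows that
$$\mathbb E_{\mathbb Q}[\rho^+\mid w]\le\frac{(1+12\alpha)\rho-\gamma\alpha\varepsilon/4}{1-13\alpha}\le\rho+30\alpha\rho-\frac{\gamma\alpha\varepsilon}4\le\rho-\alpha\rho_*.$$

Let $t$ be the elapsed duration in this phase. Stop when $\rho\le\alpha\varepsilon/2$, when $\rho\ge\rho_*$, or when $t\ge1$. The stopped process $\rho+\rho_*t$ is a nonnegative supermartingale. If it starts at or below $\rho_*/10$, the first alternative occurs with probability at least $9/10$. In that case, $\sigma=1$ at the next step gives $p^+=0$. The success event $\mathcal E$ therefore satisfies $\mathbb Q(\mathcal E)\ge\frac12(9/10)^2>1/4$.

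**Change of measure.** The tilted steps have total duration $O(1/\gamma)$. There are thus $O(1/(\gamma\underline\alpha))$ of them, and each contributes $O(\gamma^2)$ to the relative entropy. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\gamma/\underline\alpha$ with an absolute constant $C$. The standard entropy inequality
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$
gives the claim with $C_0=4C$. ∎

### A.3 Proof of Lemma 4.1

Let $\phi$ equal $0$ on $(-\infty,-1]$, equal $1$ on $[1,\infty)$, and be affine in between.

**Step 1: Mixing.** We use the splitting argument of Dubins and Freedman [16]. Put $N_0:=\lceil6D/a\rceil$. For every $\theta$,
$$T_1^{N_0}(\mathcal J)\subset[3,5]\qquad\text{and}\qquad T_2^{N_0}(\mathcal J)\subset[-3,3].$$
Let $h$ be nondecreasing on $\mathcal J$, and write $\operatorname{osc}h:=h(5)-h(-3)$. The oscillations of $h\circ T_1^{N_0}$ and $h\circ T_2^{N_0}$ add up to at most $\operatorname{osc}h$. Every other word of length $N_0$ gives oscillation at most $\operatorname{osc}h$. Hence $x\mapsto\mathbb E_xh(x_{N_0})$ is nondecreasing, with oscillation at most $(1-2^{-N_0})\operatorname{osc}h$.

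By iteration, there is a constant $\bar\phi(\theta)$ such that
$$\sup_{x\in\mathcal J}|\mathbb E_x\phi(x_l)-\bar\phi(\theta)|\le(1-2^{-N_0})^{\lfloor l/N_0\rfloor}.\tag{17}$$
The convergence is uniform in $\theta$, so $\bar\phi$ is continuous.

**Step 2: Choice of $\theta$.** For $\theta=1$, the interval $[\frac32,5]$ is invariant and is reached almost surely. Thus $\bar\phi(1)=1$.

For $\theta=0$, the interval $[-2,4]$ is invariant, and $g_2\ge\phi$ on it. The mean increment of the chain there is at most $(\kappa_1-|\kappa_2|\phi(x))/(2D)$. The long-run mean increment is zero, so $\bar\phi(0)\le\kappa_1/|\kappa_2|\le1/3$. By continuity, we can choose $\theta$ with $\bar\phi(\theta)=1/2$.

**Step 3: Fluctuations.** Define
$$S_m:=\sum_{l<m}\big(\phi(x_l)-\tfrac12\big)\kappa_{\xi^l}.$$
Split $\kappa_{\xi^l}$ into its mean and its centered part. The centered part produces a martingale, and (17) bounds the correlations in the other part. For $m\le N$, we obtain $\mathbb ES_m^2\le CNN_02^{N_0}$.

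Because $\beta<1$, we have $N_0=O(2^{\sqrt i+\beta i})=o(\log N)$. Therefore $\mathbb ES_m^2\le N^{1+o(1)}$. Apply this bound at the multiples of $\lceil N^{0.9}\rceil$, and use $|S_{m+1}-S_m|\le1$ in between. Since $a=N^{-o(1)}$,
$$\mathbb E\max_{m\le N}|S_m|\le\lceil N^{0.9}\rceil+N^{0.55+o(1)}=o(aN).\tag{18}$$

**Step 4: Triangular form.** Let $\Psi(x):=D\int_{-1}^x\phi$, and set
$$U(x):=\begin{pmatrix}e^{-\Psi(x)}&0\\e^{Dx-\Psi(x)}&e^{\Psi(x)}\end{pmatrix}.$$
Then $\det U=1$ and $\|U^{\pm1}\|\le e^{O(D)}$ on $\mathcal J$. By (11), the matrix $U(T_\xi(x))^{-1}M_\xi(x)U(x)$ is upper triangular. Its first diagonal entry is $\nu e^{\Psi(T_\xi(x))-\Psi(x)}$, where $\nu:=p_\xi+b_\xi R$.

Again by (11),
$$\nu=p_\xi+O(e^{-2D})\quad\text{for }x\le1,\qquad\nu R'/R=q_\xi+b_\xi/R=q_\xi+O(e^{-2D})\quad\text{for }x\ge-1.$$
Moreover, $\Psi(T_\xi(x))-\Psi(x)=\phi(x)\log(R'/R)+O(a^2/D)$. The logarithm of the first diagonal entry is therefore
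$$(1-\phi(x))\log p_\xi+\phi(x)\log q_\xi+o(a).$$
Since $\det M_\xi=p_\xi q_\xi+O(e^{-2D})$, the two diagonal entries have logarithms
$$\tfrac12\log(p_\xi q_\xi)\pm\big(\phi(x)-\tfrac12\big)\kappa_\xi+o(a).$$

The off-diagonal entry is at most $e^{O(D)}$ in absolute value. Expanding the product of $N$ such triangular matrices, and using $D+\log N=o(aN)$, we find
$$\log\|P\|\le\frac12\sum_{l<N}\log(p_{\xi^l}q_{\xi^l})+3\max_{m\le N}|S_m|+o(aN).$$
The first term has expectation $\frac N4\log\big((1-a)(1+2a)(1-5a)\big)\le-aN$. Together with (18), this proves the lemma. ∎
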